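# The price of forgetting the order of play in bandit matrix games

Claude

*Autonomous unpublished manuscript*

## Abstract

UCB, K-learning and Thompson sampling for matrix games use the observations they have collected, but not the order in which these arrived. Exp3 uses the order, and competes with the best action in hindsight at rate $\sqrt T$ however many actions the opponent has. We prove that no order-invariant learner can do the same: with two actions and no noise, every such learner can be forced to incur adversarial regret $T^{2/3-o(1)}$. No regularity of the learner is assumed. Regret relative to the value of the game behaves differently. There the $\tilde O(\sqrt{mkT})$ bound of O'Donoghue, Lattimore and Osband is tight for their UCB algorithm, but another order-invariant rule improves it to $\tilde O(\sqrt{kT})$.

## 1 Zero-sum games with an unknown matrix

Fix a payoff matrix $A\in[0,1]^{m\times k}$ with value
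$$V_A^\star=\max_{x\in\Delta_k}\min_i(Ax)_i ,$$
where $\Delta_k$ is the set of probability vectors of length $k$. In round $t=1,\dots,T$ the learner draws a column $j_t$ from a strategy $x_t\in\Delta_k$, while the opponent simultaneously selects a row $i_t$. The learner receives
$$r_t=A_{i_tj_t}+\eta_t ,$$
where the noise is i.i.d., zero-mean and 1-sub-Gaussian. Both players then see $(i_t,j_t,r_t)$. The learner knows $m$, $k$ and $T$. The opponent may also know $A$ and the learning algorithm.

O'Donoghue, Lattimore and Osband (2021), henceforth OLO, study this model and discuss two measures of performance:
$$\mathrm{NashRegret}=\mathbb E\Big[TV_A^\star-\sum_{t=1}^Tr_t\Big],\qquad \mathrm{AdvRegret}=\mathbb E\Big[\max_j\sum_{t=1}^TA_{i_tj}-\sum_{t=1}^Tr_t\Big].$$
The second is at least as large as the first.

### 1.1 Order-invariant learning in repeated games

OLO obtain Nash regret $\tilde O(\sqrt{mkT})$ by estimating the matrix and acting optimistically. They note that Exp3 retains two theoretical advantages: its bound does not involve $m$, and it applies to adversarial regret. We ask whether better confidence sets, priors or decision rules could remove these advantages.

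Call a learner **order-invariant** if $x_t$ is a function of the multiset $\{(i_s,j_s,r_s):s<t\}$. The function is arbitrary and may depend on $m$, $k$ and $T$. The multiset determines both $t$ and the likelihood of every matrix, so it retains everything the payoffs say about $A$. An order-invariant learner is **symmetric** if relabelling the rows does not change $x_t$. It is **blind** if $x_t$ depends only on the multiset of pairs $(j_s,r_s)$.

### 1.2 Main results

Our main result is that every order-invariant learner has adversarial regret at least $T^{2/3-o(1)}$ in some noiseless game with two columns (Theorems 2 and 3). Exp3 has regret $O(\sqrt T)$ in all such games. Three rows suffice against blind learners and $3T$ rows against symmetric ones. For blind learners that are also monotone in the payoffs, the lower bound is linear (Theorem 4). The only earlier lower bound we know for these classes is the $\Omega(\sqrt T)$ that holds for all learners.

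The obstruction disappears for Nash regret. We construct a blind learner with Nash regret $O(\sqrt{kT}\log T)$ against every opponent (Theorem 1). Short examples show that neither UCB nor K-learning has this guarantee. The worst-case rates over games with two columns and any number of rows are therefore as follows.

| Learners | Nash regret | Adversarial regret |
|---|---|---|
| Unrestricted (known) | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| Order-invariant | $\tilde\Theta(\sqrt T)$ | at least $T^{2/3-o(1)}$ |
| Blind and monotone | $\tilde\Theta(\sqrt T)$ | $\Theta(T)$ |

## 2 Examples

**Confidence bounds.** Any rule computed from the count and empirical mean of each entry is order-invariant. This includes the UCB algorithm of OLO, with any bonus based on these statistics and any regularization of the optimistic game.

**Bayesian algorithms.** Take any prior on $A$ and update it using the payoffs, treating the actions as given. Every function of the current posterior and the round number is order-invariant. Thompson sampling, K-learning and posterior-quantile rules all have this form.

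**Stochastic bandit algorithms.** Rules based on the count and total payoff of each column are blind. Examples are the naive baselines in the experiments of OLO and the Boltzmann–Gumbel algorithm of Cesa-Bianchi et al. (2017).

## 3 Order-invariant exploration and Nash regret

We first examine the two algorithms for which OLO prove regret bounds, and then remove the dependence on $m$.

### 3.1 Upper confidence bound

UCB plays a maximin strategy of the matrix with entries $\bar A_{ij}+\sqrt{L/(1\vee n_{ij})}$, where $L=2\log(2T^2mk)$. Here $n_{ij}$ is the count of the entry and $\bar A_{ij}$ is its empirical mean, initially zero. Maiti et al. (2023) showed that UCB can have regret $\Omega(\sqrt{T\log T})$ on a fixed $2\times2$ game. The dependence on the dimensions in the upper bound is also correct.

**Proposition 1.** *There is an absolute constant $C$ such that, if $k\ge2$ and $T\ge Cmk\log T>0$, UCB has Nash regret at least $\sqrt{mkTL}/200$ in some $m\times k$ game.*

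*Proof.* Let $\Delta=\sqrt{mkL/T}\le1$ and let every row equal $(\Delta,0,\dots,0)$. There is no noise, and the opponent plays uniformly at random. The rows met on successive plays of a given column then form an i.i.d. uniform sequence. By Chernoff's bound, the following hold together with probability at least $1/2$.

- Each row occurs at least $T/(4m)$ times in the first $\lceil T/2\rceil$ plays of column 1.
- Each row occurs at most $T/(50m(k-1))$ times in the first $\lfloor T/(100(k-1))\rfloor$ plays of each other column.

On this event, suppose that columns $2,\dots,k$ receive at most $T/100$ plays in total. The least played of them always has optimistic entries at least $\sqrt{50m(k-1)L/T}\ge5\Delta$. After $\lceil T/2\rceil$ plays, column 1 has optimistic entries at most $\Delta+\sqrt{4mL/T}<5\Delta$, so it is strictly dominated and never played again. This accounts for fewer than $T$ rounds, a contradiction. Hence the regret is at least $\Delta T/200$. ∎

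### 3.2 K-learning

Let $a_j$ denote column $j$ and $\mathbb E^t$ the posterior expectation. K-learning minimizes
$$F(y,\tau)=\tau\log\sum_j\mathbb E^t e^{a_j^\top y/\tau}$$
over $y\in\Delta_m$ and $\tau\ge0$, and plays each column in proportion to its summand. The proof of its Bayesian regret bound in OLO takes the opponent's strategy to be determined by the common history. The bound does not extend to opponents who know $A$, as a change of prior in their counterexample for Thompson sampling shows. As in that example, the posterior is updated from payoffs alone.

**Proposition 2.** *Let $A=\begin{bmatrix}r&0\\0&-1\end{bmatrix}$, where $r=1$ with prior probability $q\in(0,1/2)$ and $r=-1$ otherwise. Against the best-response opponent, K-learning has Nash regret $\Omega(T)$ on average over the prior.*

*Proof.* Under the prior,
$$F(y,\tau)=\tau\log\big(qe^{y_1/\tau}+(1-q)e^{-y_1/\tau}+e^{-y_2/\tau}\big).$$
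This extends continuously to $F(y,0)=y_1\ge0$ and tends to infinity with $\tau$. Choose $y_1/\tau=\frac12\log\frac{1-q}q$. The first two summands then total $2\sqrt{q(1-q)}<1$, so $F<0$ once $y_2/\tau$ is large. The minimizers therefore form a compact set on which $\tau>0$, and each plays column 2 with probability at least some $c>0$.

If $r=1$, the value is zero and the best response is row 2. The posterior never changes, and each round costs at least $c$. If $r=-1$, a best response makes the regret nonnegative. The average regret is at least $qcT$. ∎

An affine rescaling moves this example into $[0,1]$ without changing the learner's strategy.

### 3.3 Count-weighted Boltzmann exploration

The next rule keeps the exponential form of K-learning, but fixes the temperature and ignores the opponent's actions. Let $n_j$ and $s_j$ be the number of plays and the total payoff of column $j$ so far.

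> **Algorithm 1.** Set $\lambda=\sqrt{T/k}$ and $b(n)=2\lambda+\frac{3\lambda}2\sum_{l=0}^{n-1}(2\lambda+l)^{-1}$. In each round:
>
> 1. Compute $N_j=2\lambda+n_j$ and $U_j=(s_j+b(n_j))/N_j$.
> 2. Play $x_j\propto N_je^{\lambda U_j}$.

**Theorem 1.** *Let $T\ge k\ge2$. For every $m$, every game and every opponent, Algorithm 1 satisfies*
$$TV_A^\star-\sum_{t=1}^Tr_t\le5\sqrt{kT}\,\big(1+\log(kT/\delta)\big)$$
*with probability at least $1-\delta$. Its Nash regret is at most $5\sqrt{kT}\,(2+\log(kT))$.*

*Proof.* Let $x^\star$ be a maximin strategy, and put
$$p=(1-1/\lambda)x^\star+\mathbf 1/(k\lambda),\qquad v=(1-1/\lambda)V_A^\star .$$
Then $(Ap)_i\ge v$ for every row. Define $w_j=e^{\lambda(v-U_j)}$, $\rho_j=\lambda/N_j\le1/2$ and $W=\sum_jN_j/w_j$. The strategy is chosen so that
$$x_jw_j\rho_j=\lambda/W\quad\text{for every }j.\tag{1}$$

If column $j$ is played and pays $r$, then $w_j$ becomes
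$$(w_jY)^{N_j/(N_j+1)}\le w_jY+\frac1{2\lambda},\qquad Y=\exp\big(\rho_j(v-r)-\tfrac32\rho_j^2\big),$$
where we used the weighted AM–GM inequality. Condition on the past and on the current row $i$. Sub-Gaussianity and the inequality $e^{u-u^2}\le1+u$ for $u\ge-1/2$ give
$$\mathbb EY\le\exp\big(\rho_j(v-A_{ij})-\rho_j^2\big)\le1+\rho_j(v-A_{ij}).$$
By (1), the expected change in $\sum_jp_jw_j$ is at most
$$\frac\lambda W\big(v-(Ap)_i\big)+\frac1{2\lambda}\le\frac1{2\lambda}.$$

Thus $\sum_jp_jw_j+(T-t)/(2\lambda)$, evaluated after $t$ rounds, is a nonnegative supermartingale. It starts at no more than $1+\sqrt{kT}/2\le\sqrt{kT}$, and $p_j\ge1/\sqrt{kT}$. By Markov's inequality, with probability at least $1-\delta$ all the final $w_j$ are at most $kT/\delta$. Writing $L=\log(kT/\delta)$, we then have $U_j\ge V_A^\star-(1+L)/\lambda$ for every $j$. Since $\sum_jN_j=T+2k\lambda$,
$$\sum_tr_t=\sum_j\big(N_jU_j-b(n_j)\big)\ge TV_A^\star-3\sqrt{kT}(1+L)-\sqrt{kT}\big(2+\tfrac32\log(T+1)\big).$$
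This proves the first claim. Integrating the tail proves the second. ∎

The rate is optimal up to the logarithm, because the case $m=1$ is a stochastic bandit, whose minimax regret is $\Omega(\sqrt{kT})$ (Auer et al., 2002).

## 4 Lower bounds on adversarial regret

The games in this section are noiseless and are built from the rows of
$$A_0=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}.$$
By mixing these rows the opponent can produce any vector of mean payoffs in the triangle $\mathcal T=\{a\ge0:a_1+a_2\le1\}$.

A **state** is a vector $z\in\mathbb Z_{\ge0}^4$, where $z_{jr}$ counts the rounds in which column $j\in\{1,2\}$ was played and paid $r\in\{0,1\}$. Its **level** is the sum of its coordinates. A blind learner is a map $z\mapsto x(z)\in\Delta_2$. Let $e_{jr}$ be the unit vectors and put
$$E_j=e_{j1}-e_{j0}.$$
Adding $E_j$ changes one recorded payoff of column $j$ from zero to one.

### 4.1 Blind learners

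The idea is that a learner with small regret implicitly maintains an estimate $H_j$ of each column's cumulative payoff. Adding $E_j$ must raise $H_j$ by about $1/x_j$ and leave the other estimate nearly unchanged. When the estimates are functions of the state, these two operations commute, and this forces $x$ to vary very slowly. The difficulty is that the relations hold only on average, while the learner may hide information in the fine structure of its counts.

**Theorem 2.** *For every $\gamma\in(0,2/3)$ there is a $T_0$ such that, for all $T\ge T_0$, every blind learner has adversarial regret greater than $T^{2/3-\gamma}$ against some opponent in the game $A_0$.*

*Proof.* Suppose that the regret is at most $R=T^{2/3-\gamma}$ against every opponent, and set $\varepsilon=R/T$. Implied constants depend at most on $\gamma$.

**Step 1: regret to go.** Let $q_{j1}(z,a)=x_j(z)a_j$ and $q_{j0}(z,a)=x_j(z)(1-a_j)$ be the transition probabilities, also written $q_e$ for $e=e_{jr}$. Set $\Psi_j=0$ on level $T$, and on earlier levels define
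$$\Psi_j(z)=\max_{a\in\mathcal T}\Big[a_j-x(z)^\top a+\sum_eq_e(z,a)\Psi_j(z+e)\Big].\tag{2}$$
This is the largest expected future regret relative to column $j$. Taking $a=0$ shows that $\Psi_j\ge0$, and by assumption $\Psi_j(0)\le R$. Let $d_j(z,a)$ be $\Psi_j(z)$ minus the bracket in (2). It is affine in $a$ and nonnegative on $\mathcal T$.

For $p\in\Delta_2$ with $p_1\in[1/4,3/4]$, put
$$\psi=42\,(p_1\Psi_1+p_2\Psi_2),\qquad g=e^{-\psi},\qquad Z_t=\sum_{z\text{ on level }t}g(z).$$
Extend $g$ by zero to integer vectors with a negative coordinate.

**Step 2: an averaging inequality.** For $\alpha\in\{1/6,1/3\}$ define weights $w_{j1}=p_j\alpha$ and $w_{j0}=p_j(1-\alpha)$, and the operator
$$P_\alpha f(z)=\sum_ew_ef(z+e).$$
Fix a state $z$ below level $T$. Let $\theta=p_1-x_1(z)$ and consider
$$a=(\alpha+\theta/12,\ \alpha-\theta/12)\in\mathcal T,\qquad q=q(z,a).$$
Then $(p-x)^\top a=\theta^2/6$, so
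$$\psi(z)=7\theta^2+42\,p^\top d(z,a)+\sum_eq_e\psi(z+e).$$
The chain rule and the bound of relative entropy by $\chi^2$ give
$$\mathrm{KL}(q\|w)\le\frac{\theta^2}{p_1p_2}+\frac{(\theta/12)^2}{\alpha(1-\alpha)}\le6\theta^2 .$$
With $\tilde w_e=w_eg(z+e)/P_\alpha g(z)$, we also have the identity
$$\log P_\alpha g(z)=-\sum_eq_e\psi(z+e)-\mathrm{KL}(q\|w)+\mathrm{KL}(q\|\tilde w).$$
Combining the last three displays yields
$$\log\frac{P_\alpha g(z)}{g(z)}\ \ge\ \theta^2+42\,p^\top d(z,a)+\mathrm{KL}(q\|\tilde w)\ \ge\ 0.\tag{3}$$

**Step 3: choosing a level and a comparator.** The sum of $P_\alpha g$ over all integer vectors on level $t-1$ is $Z_t$. Hence (3) implies
$$e^{-42R}\le Z_0\le Z_1\le\dots\le Z_T\le(T+1)^3 .$$
In particular, $|\log Z_t|=O(R)$ and $\sum_t\log(Z_t/Z_{t-1})=O(R)$.

Let $\mu=g/Z_t$ be the resulting probability distribution on level $t$, and let $D=\Psi_2-\Psi_1$. As a function of $p_1$, $\log Z_t$ is convex with second derivative $42^2\operatorname{Var}_\mu(D)$. It is bounded by $O(R)$ on $[1/4,3/4]$, so this second derivative integrates to $O(R)$ over $[1/3,2/3]$. Choose $t$ and $p_1$ uniformly at random and apply Markov's inequality twice. We obtain $t\in\{1,\dots,T\}$ and $p_1\in[1/3,2/3]$ with
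$$\log(Z_t/Z_{t-1})=O(\varepsilon),\qquad \operatorname{Var}_\mu(D)=O(R).\tag{4}$$
Fix them. We will show that the variance must be much larger.

**Step 4: local relations.** On level $t-1$, both $P_{1/6}\mu$ and $P_{1/3}\mu$ are probability distributions. By (3) and (4), both dominate $g/Z_t$, which has mass $1-O(\varepsilon)$ on that level. Therefore
$$\|P_{1/6}\mu-P_{1/3}\mu\|_1=O(\varepsilon).\tag{5}$$

For the rest of this step take $\alpha=1/3$ and $P=P_{1/3}$. For an integer vector $y$ on level $t-1$, define $\zeta(y)=1-g(y)/Pg(y)$ if $y$ is a state, and $\zeta(y)=1$ otherwise. On level $t$ define $\xi(z)=\sum_e\zeta(z-e)$. Since each $w_e\ge1/9$,
$$\sum_yP\mu(y)\zeta(y)=1-Z_{t-1}/Z_t=O(\varepsilon),\qquad \mathbb E_\mu\xi=O(\varepsilon).\tag{6}$$

Suppose that $\zeta(y)\le c_0:=1/288$. Then $y$ is a state and each term in the middle of (3) is at most $2\zeta(y)$. In particular $|\theta|\le1/12$, so both coordinates of $x(y)$ are at least $1/4$. Pinsker's inequality places $q$ within $O(\sqrt{\zeta(y)})$ of both $w$ and $\tilde w$, which gives
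$$\mu(y+e)=P\mu(y)\big(1+O(\sqrt{\zeta(y)})\big).$$
It follows that $(\sqrt{\mu(y+e)}-\sqrt{\mu(y+e')})^2=O(P\mu(y)\zeta(y))$ for all unit vectors $e,e'$. When $\zeta(y)>c_0$ the same bound follows from $\mu(y+e)\le9P\mu(y)$.

Write $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ for the Hellinger distance and $\mu_u=\mu(\cdot+u)$. Summing over $y$ gives $h(\mu,\mu_{e-e'})^2=O(\varepsilon)$. By the triangle inequality, every integer vector $u$ with coordinate sum zero satisfies
$$h(\mu,\mu_u)^2=O(\varepsilon\|u\|_1^2).\tag{7}$$

Next define $H_j(z)=z_{11}+z_{21}-\Psi_j(z)$. From (2),
$$\frac{\partial d_j(y,a)}{\partial a_l}=x_l(y)\big(H_j(y+e_{l1})-H_j(y+e_{l0})\big)-\mathbf 1\{j=l\}.$$
The point $a$ of Step 2 can move by $1/4$ in either direction along either coordinate without leaving $\mathcal T$. Since $d_j$ is affine and nonnegative, this derivative is at most $4d_j(y,a)$ in absolute value. That is $O(\zeta(y))$ when $\zeta(y)\le c_0$. Take $y=z-e_{l0}$. Whenever $\xi(z)\le c_0$, the points $z$ and $z+E_l$ are states and
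$$H_j(z+E_l)-H_j(z)=\frac{\mathbf 1\{j=l\}}{x_l(z-e_{l0})}+O(\xi(z)).\tag{8}$$

**Step 5: rectangles and diagonals.** Let $u=l_1E_1$ and $v=l_2E_2$, with $l_1,l_2$ positive integers. Let $\Sigma$ be the sum of $\xi$ over the boundary of the lattice rectangle with corners $z$, $z+u$, $z+v$ and $z+u+v$. If $\Sigma\le c_0$, then
$$\psi(z)+\psi(z+u+v)-\psi(z+u)-\psi(z+v)=O(\Sigma).\tag{9}$$
To see this, write $\psi/42=z_{11}+z_{21}-p_1H_1-p_2H_2$. The linear part cancels. For $H_1$, sum (8) along the two sides parallel to $E_2$. For $H_2$, use the other two sides.

Now suppose that $|l_1p_2-l_2p_1|\le1$, and put $L=l_1+l_2$. For these diagonals we can improve (7) to
$$h(\mu,\mu_{u+v})^2=O(\varepsilon L).\tag{10}$$
Let $n=6L$. The operators $P_{1/6}$ and $P_{1/3}$ commute and are contractions in $\ell_1$, so (5) gives
$$h(P_{1/6}^n\mu,P_{1/3}^n\mu)^2\le\|P_{1/6}^n\mu-P_{1/3}^n\mu\|_1=O(\varepsilon L).$$
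We have $P_\alpha^n\mu=\mathbb E\mu_{X_\alpha}$, where $X_\alpha$ is multinomial with $n$ trials and the weights of Step 2. Moreover,
$$\mathbb EX_{1/3}-\mathbb EX_{1/6}=L(p_1E_1+p_2E_2)=u+v+O(1).$$
We can therefore choose integer vectors $c_\alpha=\mathbb EX_\alpha+O(1)$ with coordinate sum $n$ and $c_{1/3}-c_{1/6}=u+v$. By convexity of $h^2$ and (7),
$$h(P_\alpha^n\mu,\mu_{c_\alpha})^2\le O(\varepsilon)\,\mathbb E\|X_\alpha-c_\alpha\|_1^2=O(\varepsilon L).$$
The triangle inequality and translation invariance of $h$ now give (10).

**Step 6: the variance is large.** Fix an integer $N$ with $\frac23\cdot\frac N{N+7}>\frac23-\gamma$. Set $M=\lfloor\varepsilon^{-1/(N+7)}\rfloor$ and $\ell=M^N$. Lemma 1 below shows that, with $\mu$-probability $1-o(1)$,
$$\mu(z+nE_1)\ge e^{-N-1}\mu(z)\qquad(0\le n\le\ell).\tag{11}$$
For any fixed $c>0$, (6) shows that the states satisfying (11) and $\sum_{n<\ell}\xi(z+nE_1)>c$ have mass $O(\varepsilon\ell)=o(1)$. Take $c$ small and recall that $D=H_1-H_2$. By (8), on a set of mass at least $1/2$ we have both (11) and
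$$D(z+\ell E_1)-D(z)\ge\ell/2 .$$
For each such $z$, the squared distances of $D(z)$ and $D(z+\ell E_1)$ from $\mathbb E_\mu D$ sum to at least $\ell^2/8$. Summing against $\mu(z)$ and using (11) gives
$$(1+e^{N+1})\operatorname{Var}_\mu(D)\ge\ell^2/16 .$$
Since $\varepsilon\le T^{-1/3}$, the choice of $N$ makes $\ell^2/R\to\infty$. This contradicts (4). ∎

It remains to prove (11). Inequality (7) alone controls $\mu$ only over distances of order $\varepsilon^{-1/2}$, which would give the usual $\sqrt T$ bound. The next lemma uses (9) and (10) to reach distances close to $\varepsilon^{-1}$.

**Lemma 1.** *In the setting of Step 6, set $\psi=+\infty$ off the states. Call a state $z$ on level $t$ **$i$-flat** if*
$$|\psi(z+nE_j)-\psi(z)|\le i+1\qquad\text{for } j=1,2\text{ and all }|n|\le2M^i .$$
*Let $\sigma_i$ be the $\mu$-mass of the states that are not $i$-flat. Then $\sigma_i=O(\varepsilon M^{i+6})$ for $0\le i\le N$. In particular, $\sigma_N=O(1/M)$.*

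*Proof.* For $0<\delta\le1$, the definition of $h$ gives
$$\mu\{z:|\psi(z+u)-\psi(z)|>\delta\}\le9h(\mu,\mu_u)^2/\delta^2 .\tag{12}$$
With (7), this proves the case $i=0$.

For the induction step, set $\delta=M^{-3}$. Fix a column $j$, let $j'$ be the other column, and put
$$v=M^iE_j,\qquad u=\lceil M^ip_{j'}/p_j\rceil E_{j'} .$$
The coefficient of $u$ is at most $2M^i$, and (10) applies to $u+v$. Call $z$ **regular** if it is $i$-flat and
$$|\psi(z+v)+\psi(z-v)-2\psi(z)|\le\delta .$$

We first show that the irregular states have mass
$$\beta=O(\sigma_i+\varepsilon M^i/\delta^2).\tag{13}$$
Discard the following sets in turn. Each estimate applies to the states that survived the preceding ones.

1. States $z$ that are not $i$-flat. Their mass is $\sigma_i$.
2. States with $|\psi(z+u+v)-\psi(z)|>\delta/3$. Their mass is $O(\varepsilon M^i/\delta^2)$, by (10) and (12).
3. States with $|\psi(z+u)-\psi(z-v)|>\delta/3$. The same estimate applies at $z-v$, and flatness gives $\mu(z)=O(\mu(z-v))$.
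4. States for which $z+u+v$ is not $i$-flat. Their mass is $O(\sigma_i)$, because $\mu(z)\le e\,\mu(z+u+v)$.
5. States whose rectangle has $\Sigma>c\delta$, for a small constant $c$. Two opposite corners are now flat, so each of the $O(M^i)$ boundary points $y$ satisfies $\mu(z)=O(\mu(y))$. By (6) and Markov's inequality, the mass is $O(\varepsilon M^i/\delta)$.

For a surviving state, the left side of (9) is at most $\delta/3$ in absolute value. Replace $\psi(z+u+v)$ by $\psi(z)$ and $\psi(z+u)$ by $\psi(z-v)$, at a cost of $\delta/3$ each. The state is therefore regular, which proves (13).

Call a regular state **steep** if $|\psi(z+v)-\psi(z)|>1/(4M)$. From a steep state, walk in steps of $v$ or $-v$, whichever decreases $\psi$. Passing through a regular state changes the increment by at most $\delta$. For large $M$, each of the first $\lfloor M^{3/2}\rfloor$ steps therefore lowers $\psi$ by at least $1/(8M)$, until an irregular state is reached.

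If that happens at step $n$, then $\mu(z)\le e^{-n/(8M)}\mu(z\pm nv)$. Such starting states have total mass at most
$$2\beta\sum_{n\ge1}e^{-n/(8M)}\le16M\beta .$$
Comparing with the endpoint of the walk shows that the other steep states have mass at most $2e^{-\sqrt M/9}=o(\varepsilon)$.

Finally, let $z$ be regular and not steep, and walk $2M$ steps in each direction. Until an irregular state is reached, each increment has absolute value at most $1/(4M)+2M\delta\le1/(2M)$. Thus $\psi$ stays within 1 of $\psi(z)$, up to and including the first irregular state. The starting states whose walks meet an irregular state consequently have mass at most $4eM\beta$.

For every remaining $z$, all the states $z+nv$ with $|n|\le2M$ are $i$-flat and have $\psi$ within 1 of $\psi(z)$. Hence $z$ satisfies the condition for $(i+1)$-flatness in direction $E_j$. Taking both directions into account,
$$\sigma_{i+1}=O\big(M(\sigma_i+\varepsilon M^{i+6})\big).$$
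Since $N$ is fixed, the induction is complete. ∎

### 4.2 Learners that observe the opponent

Observing the opponent's actions does not avoid the lower bound, because the opponent can use a new row in every round.

**Theorem 3.** *For every $\gamma\in(0,2/3)$ and all sufficiently large $T$ there is an $m=m(T)$ with the following property. Every order-invariant learner has adversarial regret at least $T^{2/3-\gamma}$ against some opponent in some noiseless game $A\in\{0,1\}^{m\times2}$. For symmetric learners one can take $m=3T$.*

*Proof.* For a symmetric learner, take $T$ copies of each row of $A_0$ and never reuse a copy. Up to relabelling, the observations are determined by $z$, so Theorem 2 applies.

In general we use the finite Ramsey theorem (Ramsey, 1930). It states that, given $t$, $c$ and $n$, every colouring of the $t$-subsets of a sufficiently large set with $c$ colours is constant on the $t$-subsets of some $n$-element subset.

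Suppose that $t$ distinct rows have been played. Listing their outcomes $(j,r)$ in increasing order of row label gives a word of length $t$ over $\{11,20,10,21\}$. The set of labels and this word determine the learner's strategy. Colour each $t$-set of labels by the map that sends a word to $x_1$, rounded down to a multiple of $T^{-2}$. The number of colours is bounded in terms of $T$.

Apply Ramsey's theorem successively for all $t<T$. If $m$ is large enough, we obtain a set $S$ of $2^{T+3}$ labels on which the rounded strategy depends only on the word. Assign the three rows of $A_0$ cyclically to the elements of $S$, and make all other rows zero.

The opponent keeps the word sorted into four consecutive blocks, possibly empty, in the order
$$11,\quad20,\quad10,\quad21 .$$
To play $(1,0)$ it selects an unused label of that type at the boundary between the first two blocks. The outcome is $11$ or $20$, and either leaves the word sorted. Similarly, $(0,0)$ is inserted at the middle boundary and $(0,1)$ at the last. If the relevant gap contains $n$ unused labels of $S$, choosing among the middle three leaves at least $n/2-2$ on each side. Suitable labels are therefore available for all $T$ rounds.

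A sorted word is determined by $z$, so the rounded strategy defines a blind learner. Use the opponent supplied for it by Theorem 2, with $\gamma/2$ in place of $\gamma$. The true and rounded interactions can be coupled to agree with probability at least $1-1/T$. Their regrets thus differ by at most 2. ∎

### 4.3 Monotone learners

A blind learner with two columns is **monotone** if $x_1$ does not decrease when $E_1$ is added to the state and does not increase when $E_2$ is added. In words, a better record never makes a column less likely to be played.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $T$, every monotone blind learner has adversarial regret at least $cT$ against some opponent in $A_0$.*

*Proof.* Let $\theta>0$ be a small constant and $N=\lfloor T/30\rfloor$. Suppose that the regret is always at most $\theta^3T$. The opponent can switch to the zero row at any time, so the same bound holds for every initial segment of play.

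In run X, the opponent uses the means $(\frac12,\frac12-\theta^2)$ for $11N$ rounds, then $(0,\theta)$ for $10N$ rounds, then $(0,1)$ for $2N$ rounds. Call a play of the column with the smaller mean a mistake, and let $M_i$ be the expected number of mistakes in phase $i$. Comparing with column 1 after the first phase and with column 2 after the third gives
$$\theta^2M_1\le\theta^3T,\qquad \theta M_2+M_3-\theta^2T\le\theta^3T .$$
Hence $M_1+M_2+M_3\le3\theta T$. For small $\theta$ and large $T$, Markov's inequality and the law of large numbers show that the following hold together with probability at least $3/4$.

- There are fewer than $N/4$ mistakes. Consequently $n_1-n_2$ is positive at the start of the third phase and negative at its end.
- Throughout the third phase, $z_{11}\ge4N$ and $z_{21}\le3N$.

In run Y, the opponent exchanges the roles of the columns, and the mirrored statements hold with probability at least $3/4$. Couple the runs with common uniform variables $u_t$, playing column 1 when $u_t\le x_1$. With probability at least $1/2$ both sets of statements hold.

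On that event $n_1^X-n_1^Y$ passes from positive to negative during the third phase, in steps of size at most one. So there is a round that begins with equal counts, in which X plays column 2 and Y plays column 1. But in that round X has the larger $z_{11}$ and the smaller $z_{21}$. Monotonicity gives $x_1^X\ge x_1^Y$, which contradicts the coupling. ∎

Algorithm 1 is monotone. It therefore has nearly optimal Nash regret and linear adversarial regret, so Theorem 1 cannot be obtained by bounding the first by the second.

## 5 Adversarial bandit algorithms and related work

Exp3 has adversarial regret $O(\sqrt{kT\log k})$ for bounded payoffs (Auer et al., 2002). Against adaptive opponents, with the maximum inside the expectation, this refers to its high-probability variants (Bubeck and Cesa-Bianchi, 2012). The rate in Theorem 1 is thus already known for unrestricted learners, and the contribution there is order invariance. Exp3 escapes our lower bound because it weights each payoff by the strategy in use when that payoff arrived. Sessa et al. (2019) and Li et al. (2024) obtain adversarial regret bounds from a statistical model of the game. They pass successive estimates to a separate no-regret algorithm, which again retains the order. With full information the issue does not arise, since exponential weights depends only on cumulative payoff vectors.

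Much of the work following OLO concerns instance-dependent bounds. Maiti et al. (2023) obtained polylogarithmic Nash regret for $2\times2$ games with bandit feedback, and Zhang (2026) extended this to all finite games. Ito et al. (2026) obtained logarithmic regret relative to the pure maximin value. These bounds have constants that depend on the game, and they do not address order invariance.

The closest precedent for our lower bound is in estimation. Robins and Ritov (1997) showed that, with sufficiently rich covariates, estimators that ignore known sampling probabilities can fail where importance weighting succeeds. Here the opponent's action plays the role of the covariate. Their argument does not transfer directly, because a bandit learner chooses its own data and can record information in its counts.

Several ingredients of the proofs are borrowed. Equation (2) is the usual dynamic program for regret, and Step 2 uses the Gibbs variational identity. Combining rectangle and diagonal relations is the classical way to solve Pexider's functional equation. The use of Ramsey's theorem to remove labels follows arguments such as that of Naor and Stockmeyer (1995). The cancellation (1) is related to Beggs's (2005) analysis of cumulative reinforcement, which gives asymptotic minimax guarantees without importance weights. It is also related to the inverse-probability arguments of Agrawal and Goyal (2013) and Cesa-Bianchi et al. (2017).

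## 6 Conclusion

A learner that keeps only the likelihood of the payoff matrix gives up something that Exp3 needs. Order-invariant learners can secure the value of the game at nearly the optimal rate, with no dependence on the number of rows. No choice of prior or confidence set lets them also match Exp3 against the best column in hindsight.

Two questions remain. First, we have no matching upper bound for Theorem 2. We do not know whether any blind learner has sublinear adversarial regret, and we conjecture that the true exponent is one. Second, the number of rows in the general case of Theorem 3 is a Ramsey number. It would be useful to know how the cost of order invariance grows with $m$ when $m$ is much smaller than $T$.
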